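# Closed Formulas of Rank-1 NMF for Arbitrary Missing Patterns with KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-1 non-negative matrix factorization (NMF) under the KL divergence has a closed formula when the missing values form a grid, and for some other special patterns. We show that every pattern has a closed formula once a relative error $\varepsilon$ is allowed. The result covers matrices, tensors and coupled tensors with arbitrary weights. The size of the formula is a polynomial in the size of the pattern times $\log\log(1/\varepsilon)$. On all positive inputs, however widely their entries vary, it gives every factor entry and the optimal cost to relative error $\varepsilon$. We also prove that for radical formulas the error cannot be removed and the dependence on $\varepsilon$ is optimal.

## 1 INTRODUCTION

Non-negative tables with unobserved entries arise throughout data analysis. NMF (Lee and Seung, 1999) summarizes such a table by a few non-negative factors, and its rank-1 case extracts the dominant ones. For a complete matrix and the KL divergence, these factors are proportional to the row and column sums (Ho and Van Dooren, 2008).

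Ghalamkari and Sugiyama (2022) extended this formula to non-negative multiple matrix factorization (NMMF) of three positive matrices, and hence to matrices whose missing values form a grid. Such a formula needs no initial value or stopping rule, and its cost does not depend on the data. For other patterns, their method A1GM discards observations, and on one of their datasets its cost is 5.8 times that of a gradient method. They list zero entries, many missing values and tensors as remaining issues.

Exact formulas are known in some further cases. For matrices with binary weights, the optimum is a rational function of the data exactly when the graph of observed entries is doubly chordal bipartite (Coons and Sullivant, 2021). Coons et al. (2024) and Duarte et al. (2026) study other families with rational solutions.

For a general pattern, the problem is an instance of matrix scaling or geometric programming. Fast solvers for these problems (Cohen et al., 2017; Bürgisser et al., 2020; Chen et al., 2022) bound an additive error, and their running times involve the numerical range of the input. For matrices with $n$ rows and columns, Linial et al. (2000) gave an iteration count independent of the data. Dadush and Ramachandran (2024) improved it to $O(n^3\log(n/\varepsilon))$ iterations, each a pass over the matrix. There $\varepsilon$ bounds the residual of the row and column sums. To deduce relative accuracy of the factors or of the cost, one must choose $\varepsilon$ according to the data.

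We remove the restriction on the pattern without making the cost depend on the data. The key idea is to determine only the largest reconstructed entry, freeze it, and repeat. Each round reduces to a problem with short rational data, and the errors of the rounds only add up. This follows the variable-fixing strategy of Tardos (1986), Orlin (1993) and Végh (2016), except that our frozen values are irrational and known only approximately.

The contributions are the following.

- Every pattern has a closed formula of polynomial size with uniformly small relative error (Theorem 1).
- An algorithm attains the same accuracy. On dense matrices it takes $O(n^4\log^2 n+n^3\log\log(1/\varepsilon))$ operations, against $O(n^5\log(n/\varepsilon))$ for the residual guarantee above (Theorem 2). Unlike the earlier algorithms, it extracts roots of high index.
- The error, the factor $\log\log(1/\varepsilon)$ and these roots are all necessary (Theorem 3).

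### 1.1 Notations and problem setup

Logarithms, exponentials and quotients of vectors are entrywise. We write $d(x,y)=x\log(x/y)-x+y$, and $0<\varepsilon\le1/4$ throughout.

**Rank-1 missing NMF.** Collect all factor entries in $\theta\in\mathbb R^n_{>0}$. Each of $N$ observed cells $c$ has a value $X_c\ge0$, a weight $\Phi_c>0$, and a vector $a_c\in\{0,1\}^n$ that selects the factor entries multiplied in that cell. The *pattern* is the $n\times N$ matrix $A=(a_c)$, which has no zero row or column. The cost is
$$D(\theta)=\sum_c\Phi_c\,d\Big(X_c,\prod_i\theta_i^{a_{ic}}\Big).$$
A *matrix pattern* has $\theta=(w,h)\in\mathbb R^{I+J}$ and reconstructs the cell $(i,j)$ as $w_ih_j$. NMMF is the L-shaped matrix pattern with weights $1,\alpha,\beta$. Tensors of any order, with or without shared factors, are other choices of $A$.

With $y=\log\theta$ and $b=\sum_c\Phi_cX_ca_c$, the cost is a constant plus
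$$f(y)=\sum_c\Phi_ce^{a_c\cdot y}-b\cdot y .$$
We call $p=(\Phi_ce^{a_c\cdot y})_c$ a *model vector*. An input is *admissible* if $f$ attains its minimum. This holds exactly when $b$ is a positive combination of all columns of $A$ (Haberman, 1974). Thus all positive inputs are admissible, and zeros are allowed whenever positive optimal factors exist.

The optimal model vector $p^*$ is the unique one with $Ap^*=b$. If $D^*$ is the optimal cost and $u=\log(p/p^*)$, then
$$D(\theta)-D^*=\sum_cp^*_c\,(e^{u_c}-1-u_c).\tag{1}$$

**Closed formulas.** A *closed formula* is a fixed sequence of operations, each applied to inputs, the constant $1$, or earlier results. It has no comparisons and no loops. It is *radical* if it uses only $+,-,\times,\div$ and real roots of fixed index. Its *size* is the number of operations, where a $k$th root counts $\lceil\log_2k\rceil$ times. Absolute values and maxima are radical formulas, since $|x|=\sqrt{x^2}$. An *algorithm* may also compare numbers and operate on bits. Real arithmetic is exact and has unit cost.

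## 2 THE F1AM METHOD

We call the construction F1AM (Formula for rank-1 NMF with Arbitrary Missing values). Section 2.1 states and derives it, and Section 2.2 applies it to NMMF. Complete proofs are in Appendix A.

### 2.1 A closed formula for every missing pattern

**Theorem 1 (closed formula).** *For every pattern and every $\varepsilon$, there is a closed formula of size $\mathrm{poly}(N,n)\log\log(1/\varepsilon)$ that maps every admissible $(\Phi,X)$ to factors $\theta$ with*
$$\max_i\left|\frac{\theta_i}{\theta_i^*}-1\right|\le\varepsilon\qquad\text{and}\qquad D(\theta)\le(1+\varepsilon)D^*,\tag{2}$$
*where $\theta^*$ is a minimizer. For a matrix pattern the formula is radical, with roots of index at most $I+J$. For other patterns it also uses real powers of positive numbers.*

In particular, the formula fits the data exactly whenever an exact fit exists.

**Theorem 2 (algorithm).** *A deterministic algorithm using arithmetic, roots and comparisons attains (2) in $\mathrm{poly}(N,n)\log\log(1/\varepsilon)$ operations. For matrix patterns, with $n=I+J$, a randomized version attains (2) with high probability in*
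$$O\big(n^2N\log^2n+n^3\log\log(1/\varepsilon)\big)$$
*operations.*

#### 2.1.1 Stability of the projection

We delete linearly dependent rows of $A$ and set the corresponding factors to $1$. Then $A$ has full row rank and $\theta^*$ is unique.

For a basis $B$ of columns, the *tableau* is $A_B^{-1}A$. Replacing $(A,b)$ by $(A_B^{-1}A,A_B^{-1}b)$ changes neither the model vectors nor $p^*$. We call $A$ *$\kappa$-bounded* if each tableau, multiplied by some positive integer at most $\kappa$, is integral with entries in $[-\kappa,\kappa]$. By Cramer's rule, any bound on the minors of a pattern serves as $\kappa$. We take $\kappa=n^n$ in general, and $\kappa=1$ for matrix patterns, which are totally unimodular. Put
$$L=2N\kappa .$$

Propositions 1, 3 and 4 hold for every $\kappa$-bounded $A$ with at most $N$ columns, all nonzero, and every positive combination $b$ of these columns.

**Proposition 1 (stability).** *Let $p$ be a model vector and $u=\log(p/p^*)$.*

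*(a) If $Ap-b=Ar$, then $\|p-p^*\|_\infty\le\kappa\|r\|_1$.*

*(b) If $p$ minimizes $f$ among the model vectors with the same $j$th entry, then $\|u\|_\infty\le\kappa|u_j|$.*

*(c) With $P=\operatorname{diag}(p)$, the projection $\Pi=A^{\mathrm T}(APA^{\mathrm T})^{-1}AP$ satisfies $\|\Pi x\|_\infty\le N\kappa\|x\|_\infty$.*

None of these bounds involves the data. Parts (a) and (b) are proximity estimates in the style of Cook et al. (1986). Part (c) is a form of the bound of Stewart (1989) and Todd (1990).

#### 2.1.2 Coarse tests

A formula is continuous, so it cannot reproduce an exact comparison. We therefore let the algorithm inspect real numbers only through *coarse tests*. Given $r>0$, such a test returns a true statement, either "$r\le2$" or "$r\ge1$". When both are true, either may be returned.

Let $x>0$ and $v\ge2$. A coarse test of $x^K/v^j$ shows that $\log x/\log v$ is at most $(j+1)/K$ or at least $j/K$. Bisection over $j$ thus finds this ratio, truncated to $[-K,K]$, within $2/K$ in $O(\log^2K)$ operations. We call this *reading* the ratio.

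The next statement adapts the preprocessing of Frank and Tardos (1987) to logarithms and coarse tests.

**Proposition 2 (short objectives).** *Let $K\ge2$ and $1/\eta$ be positive integers. Given $e^{\ell}$ for $\ell\in\mathbb R^N$, one can find in $\mathrm{poly}(N,\log K,\log(1/\eta))$ operations an integer vector $\bar\ell$ of polynomial bit length with the following property. There is $\ell'$ with $\|\ell-\ell'\|_\infty\le\eta$ such that $z\cdot\ell'$ and $z\cdot\bar\ell$ have the same sign for all integer $z$ with $\|z\|_1\le K$.*

#### 2.1.3 Derivation of the formula

Let $1/\delta$ be a positive integer.

**Proposition 3 (one entry).** *In $\mathrm{poly}(N,\log\kappa,\log(1/\delta))$ operations, one can find a cell $j$ and a number $t>0$ with $|\log(t/p_j^*)|\le\delta$.*

One linear program estimates the scale of the largest entry. A second one rescales the weights so that they can be rounded. What remains is an entropy minimization with short rational data. By Proposition 1(b), we can then freeze the entry found and continue.

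**Proposition 4 (all entries).** *With at most $n$ applications of Proposition 3, one can find a model vector $p$ with $\|\log(p/p^*)\|_\infty\le N\kappa\delta$.*

**Proposition 5 (refinement).** *From a model vector with $\|\log(p/p^*)\|_\infty\le1/(18L^3)$, steps 2–4 below attain (2).*

> **Algorithm 1: F1AM**
> 1. Compute $p$ by Proposition 4 with $\delta=1/(9L^4)$.
> 2. Build a basis $B$ greedily. Among the cells outside the current span, always add one whose $p_c$ is at least half of the largest. Pass to the tableau of $B$. A model vector is now determined by its entries on $B$.
> 3. Let $\rho=1/(18L^3)$. For $i\in B$, replace $p_i$ by the point of $[p_i/(1+2\rho),\,(1+2\rho)p_i]$ nearest to $\Phi_iX_i$.
> 4. Repeat $\lceil\log_2\log_2(4L/\varepsilon)\rceil$ times: compute $s=(APA^{\mathrm T})^{-1}(Ap-b)$ and replace $p_i$ by $(1-s_i)p_i$ for $i\in B$. Return the factors of $p$.

To obtain Theorem 1, we replace each coarse test by a continuous ramp. We then average polynomially many copies with different ramps, chosen so that on every input some copy stays off all of its ramps. The choice uses the counting argument of Adleman (1978), in the form for real inputs due to Cucker et al. (1995).

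### 2.2 Rank-1 NMMF using Theorem 1

For block patterns, the size of the formula is linear in the size of the matrix.

**Corollary 1 (any number of coupled matrices).** *Suppose an $I\times J$ matrix is divided into $s\times t$ blocks, each either missing or observed with a constant weight. Then a radical formula of size $O(IJ)+\mathrm{poly}(s+t)\log\log(1/\varepsilon)$ attains (2).*

The formula applies Theorem 1 to the $s\times t$ matrix of block sums. It then distributes each factor over its rows or columns in proportion to their weighted sums.

**Relation to the formula for three matrices.** In NMMF there are three block sums $S(\mathbf X),S(\mathbf Y),S(\mathbf Z)$. They are fitted exactly by the factors $(S(\mathbf X),S(\mathbf Y))/\sqrt{S(\mathbf X)}$ and $(S(\mathbf X),S(\mathbf Z))/\sqrt{S(\mathbf X)}$. Distributing these gives the formula of Ghalamkari and Sugiyama (2022). Theorem 1 supplies the corresponding step for every other arrangement of blocks.

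## 3 OPTIMALITY

Let $C_k$ be the $k\times k$ matrix pattern with observed cells $(i,i)$ and $(i,i+1)$ modulo $k$, all of weight $1$.

**Theorem 3 (lower bounds).** *Consider algorithms that use arithmetic, roots and comparisons. These include radical formulas.*

*(a) There is a positive integer input for $C_5$ on which no such algorithm finds exact optimal factors.*

*(b) On this input, attaining (2) takes $\Omega(\log\log(1/\varepsilon))$ operations.*

*(c) Let $k-1$ be prime. If an algorithm with a bounded number of operations finds the factors for $C_k$ within a constant ratio on all positive inputs, then it uses a root whose index is divisible by $k-1$.*

Part (a) is in the spirit of the unsolvable likelihood equations of Geiger et al. (2006).

## 4 CONCLUSION

Rank-1 factorization under the KL divergence has a closed formula of polynomial size for every missing pattern and every order, with a relative error that is uniform over all admissible inputs. For matrices the formula is radical and its dependence on the error is optimal.

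The result has two limitations. First, we count exact real operations and do not analyze rounding. Second, the general formula is obtained by a probabilistic construction and is far larger than the formula for three matrices, so we make no claim about practical speed. Whether nearly linear size is possible for all matrix patterns is left open.

## A Proofs

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $v$ of a subspace of $\mathbb R^N$ is a sum of at most $N$ elementary vectors $g$ that *conform* to $v$, meaning that $g_cv_c>0$ whenever $g_c\ne0$ (Rockafellar, 1969).

Elementary vectors of the row space of $A$ are multiples of tableau rows. Those of $\ker A$ are multiples of the relations given by tableau columns. In both cases they can be scaled to integer vectors with entries in $[-\kappa,\kappa]$. Hence $\|g\|_\infty\le\kappa|g_c|$ whenever $g_c\ne0$.

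### Proof of Proposition 1

The vector $u$ lies in the row space and has the signs of $p-p^*$. Decompose it into conforming elementary vectors $g$.

(a) If $u_c\neq0$, some $g$ has $g_c\ne0$. Since $p-p^*-r\in\ker A$,
$$|g_c|\,|p_c-p_c^*|\le g\cdot(p-p^*)=g\cdot r\le\kappa|g_c|\,\|r\|_1 .$$

(b) If some $g$ had $g_j=0$, constrained optimality would give $g\cdot(p-p^*)=0$, contradicting conformity. Hence $\|u\|_\infty\le\sum_g\kappa|g_j|=\kappa|u_j|$.

(c) Decompose $v=\Pi x$ instead. Each $g$ satisfies $\sum_cp_cg_c(v_c-x_c)=0$, so $|v_c|\le|x_c|$ for some $c$ in its support. Therefore $\|g\|_\infty\le\kappa|g_c|\le\kappa|v_c|\le\kappa\|x\|_\infty$. Now sum over $g$. ∎

### Proof of Proposition 2

Multiplying $\ell$ by $2/\eta$ preserves signs and amounts to raising $e^\ell$ to an integer power. It therefore suffices to achieve $\|\ell-\ell'\|_\infty\le\log4$.

For rational $\xi\in\mathbb R^N$ and $0<\zeta<1$, Lenstra et al. (1982) find in polynomial time an integer $1\le q\le2^{N^2}\zeta^{-N}$ and $m\in\mathbb Z^N$ with $\|q\xi-m\|_\infty\le\zeta$. We take $\zeta=1/(4K)$.

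Start with $\ell^1=\ell$. At stage $i$, let $\nu_i=\|\ell^i\|_\infty$, compute $e^{\nu_i}$ as a maximum, and test $e^{\nu_i}/2$. Stop if the answer is $e^{\nu_i}\le4$. Otherwise $e^{\nu_i}\ge2$, so we can read $\ell^i/\nu_i$ to accuracy $2^{-N^2}\zeta^{N+1}$. This gives $q_i$ and $m^i$ with
$$\|q_i\ell^i/\nu_i-m^i\|_\infty\le\frac1{2K}.$$
In particular $\|m^i\|_\infty\le q_i$. Set $\ell^{i+1}=q_i\ell^i-\nu_im^i$, whose exponential is computed by integer powers.

Coordinates of $\ell^i$ equal to $0$ or $\pm\nu_i$ become exactly $0$, so the process stops after at most $N$ updates. Put $\lambda_i=\nu_i/(q_1\cdots q_i)$ and $\ell'=\sum_i\lambda_im^i$. Then $\|\ell-\ell'\|_\infty\le\log4$ and
$$\lambda_{i+1}q_{i+1}\le\lambda_i/(2K).\tag{3}$$

For $\|z\|_1\le K$, the terms of $z\cdot\ell'$ after the $i$th sum to at most $K\lambda_i/(2K-1)<\lambda_i$ in absolute value. So $z\cdot\ell'$ has the sign of the first nonzero $z\cdot m^i$, and is zero if there is none. Only (3) was used. We may therefore obtain $\bar\ell$ by replacing the $\lambda_i$ with decreasing powers of $2K\max_iq_i$. ∎

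### Proof of Proposition 3

Put $A$ in tableau form, so that it contains an identity matrix. Let $\eta=\delta/(100L^5)$ and $K=L^2$.

*Step 1: the scale.* Let $Z$ be the set of non-negative integral elementary vectors of $\ker A$ with entries at most $\kappa$. For $z\in Z$ put
$$\mu_z=\Big(\prod_c\Phi_c^{z_c}\Big)^{1/\|z\|_1}.$$
The points $z/\|z\|_1$ are the vertices of $\{x\ge0: Ax=0,\ \sum_cx_c=1\}$. The difference of two vertices is a positive multiple of an integer vector of 1-norm at most $K$.

Apply Proposition 2 to $\log\Phi$ and maximize the resulting integer objective over this polytope, in polynomial time. An optimal vertex is also optimal for the perturbed objective, so it gives $\mu=\mu_z\ge e^{-2\eta}\max_{z'}\mu_{z'}$. If $Z$ is empty, put $\mu=0$. Define
$$\Delta=\|b\|_1+2\mu .$$

If $b=0$, then $p^*\in\ker A$ and $Z\ne\emptyset$. So $\Delta>0$ in all cases. Since $Az=0$, the number $\mu_z$ is also a weighted geometric mean of entries of $p^*$. Moreover $\|b\|_1=\|Ap^*\|_1\le N^2\kappa\|p^*\|_\infty$. Hence
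$$\|p^*\|_\infty\ge\Delta/L^2.\tag{4}$$

*Step 2: rescaling the weights.* Read $\log(2+b_i/\Delta)$ for each $i$ to obtain a vector $\tilde b$ of multiples of $\eta/2$ with $0\le\tilde b_i-b_i/\Delta\le\eta$. Then $\tilde b=b/\Delta+Ar$ with $r\ge0$ and $\|r\|_1\le N\eta$. In particular, $\tilde b$ is a positive combination of the columns, and $\|\tilde b\|_1\le2$.

Apply Proposition 2 to $\ell=\log(\Delta/\Phi)$. For $z\in Z$ we have $\ell'\cdot z/\|z\|_1\ge\log2-3\eta>0$, so also $\bar\ell\cdot z>0$. Thus the program
$$\min\{\bar\ell\cdot x: Ax=\tilde b,\ x\ge0\}$$
is feasible and bounded. Find an optimal basis $B$ with basic solution $q$. Since $A_B^{-1}$ is a submatrix of a tableau, $\|q\|_1\le L$.

Each reduced cost is, up to a positive factor, the product of the objective with an integral elementary vector of $\ker A$ of 1-norm at most $K$. So the reduced costs of $\ell'$ are non-negative too. Therefore
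$$\gamma=\ell-(A_B^{-1}A)^{\mathrm T}\ell_B$$
satisfies $\gamma_B=0$ and $\gamma_c\ge-(1+N\kappa)\eta\ge-1$ for all $c$.

*Step 3: the rounded problem.* Compute $e^\gamma$ by powers and roots, and read its logarithm. This gives a short rational vector $\tilde\gamma\le\gamma$ with entries in $[-2,2/\eta]$ and $\tilde\gamma_B=0$, such that for each $c$
$$\gamma_c-\tilde\gamma_c\le\eta\quad\text{or}\quad\tilde\gamma_c\ge1/\eta.\tag{5}$$
Let $\tilde x$ minimize
$$H(x)=\sum_cx_c(\log x_c-1+\tilde\gamma_c)\quad\text{subject to } Ax=\tilde b,\ x\ge0 .$$
As $\tilde b$ is a positive combination of the columns, $\tilde x_c=e^{-\tilde\gamma_c+a_c\cdot y}$ for some $y$. We have $H(\tilde x)\le H(q)\le L^2$ and $x(\log x-1)\ge3x-e^3$. Hence
$$\sum_c(3+\tilde\gamma_c)\,\tilde x_c\le L^2+e^3N\le7L^2.\tag{6}$$

We next compute a rational $\hat x$ with $\|\hat x-\tilde x\|_\infty\le\eta$. The ellipsoid method minimizes a polynomial-time evaluable convex function over a rational polytope to additive error $\zeta$, in time polynomial in the encoding length and $\log(1/\zeta)$ (Grötschel et al., 1988). Apply it to $H$ with the extra constraints $x_c\le7L^2$, which $\tilde x$ satisfies by (6). To define $H$ everywhere, continue $x\log x$ by its tangent below $\zeta$, which changes it by at most $\zeta$ on $[0,\zeta]$. Every feasible $x$ satisfies
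$$H(x)-H(\tilde x)=\sum_cd(x_c,\tilde x_c)\ge\sum_c\big(\sqrt{x_c}-\sqrt{\tilde x_c}\big)^2,\tag{7}$$
so $\zeta=(\eta/L)^{O(1)}$ suffices.

*Step 4: the error.* Put $x_c=e^{-\gamma_c+a_c\cdot y}$. Since $\gamma-\ell$ lies in the row space, $\Delta x$ is a model vector of the original problem. Both cases of (5) give
$$0\le\tilde x_c-x_c\le\eta(3+\tilde\gamma_c)\tilde x_c ,$$
so $\|\tilde x-x\|_1\le7L^2\eta$ by (6). Also $Ax-b/\Delta=A(x-\tilde x+r)$. Proposition 1(a) now yields
$$\|\hat x-p^*/\Delta\|_\infty\le\eta+7L^2\eta+\kappa(7L^2+N)\eta\le8L^3\eta=0.08\,\delta/L^2 .$$
Let $j$ maximize $\hat x_j$. By (4), $p_j^*/\Delta\ge0.84/L^2$. Thus $t=\Delta\hat x_j$ has relative error at most $\delta/10$. ∎

### Proof of Proposition 4

We use induction on the number of rows. Obtain $(j,t)$ from Proposition 3 and pass to a tableau whose basis contains $j$. Freezing $p_j=t$ means fixing $e^{y_j}=t/\Phi_j$. So we multiply each $\Phi_c$ by $(t/\Phi_j)^{a_{jc}}$ and delete row $j$ of $A$ and of $b$. Columns that become zero now have known values and are removed.

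The tableaux of the new matrix are submatrices of old tableaux, so it is $\kappa$-bounded. The new $b$ is again a positive combination of the columns. The optimum of the new problem, together with the removed entries, is the constrained optimum of Proposition 1(b). Its logarithm is therefore within $\kappa\delta$ of $\log p^*$. There is one round per row and there are at most $N$ rows, so the errors sum to at most $N\kappa\delta$. ∎

### Proof of Proposition 5

Let $\|v\|_*^2=\sum_cp_c^*v_c^2$. If a tableau entry $a_{ic}$ is nonzero, then $c$ was outside the span when $i$ was chosen. Hence $p_c\le2p_i$, and so $p_c^*\le4p_i^*$. A vector $v$ of the row space satisfies $v_c=\sum_{i\in B}a_{ic}v_i$. By the triangle and Cauchy–Schwarz inequalities,
$$\|v\|\le L\|v_B\|\quad\text{for both }\|\cdot\|_\infty\text{ and }\|\cdot\|_*.\tag{8}$$

The interval in step 3 contains $p_i^*$. So the new $p_i$ lies between $p_i^*$ and $\Phi_iX_i$, and $|u_i|\le3\rho$. Therefore
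$$d(\Phi_iX_i,p_i^*)\ge d(p_i,p_i^*)\ge p_i^*u_i^2/4 .$$
Since $D^*=\sum_cd(\Phi_cX_c,p_c^*)$, inequality (8) shows that after step 3
$$\|u\|_\infty\le\frac1{6L^2},\qquad\|u\|_*\le2L\sqrt{D^*}.\tag{9}$$

Consider one pass of step 4 with $\|u\|_\infty\le1/(6L^2)$. Put $v=A^{\mathrm T}s=\Pi(1-e^{-u})$, so that $v_B=s$. The map $\Pi$ has norm at most $L$ in both norms. For $\|\cdot\|_\infty$ this is Proposition 1(c). For $\|\cdot\|_*$ it holds because $\Pi$ is an orthogonal projection for the weights $p$, which are within a factor $2$ of $p^*$.

As $\Pi u=u$, in both norms
$$\|u-v\|=\|\Pi(u-1+e^{-u})\|\le L\|u\|_\infty\|u\|,\qquad\|v\|\le2\|u\| .$$
The new error on $B$ is $u_B^+=u_B+\log(1-v_B)$. Using $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$, and then (8), we get
$$\|u^+\|\le L(L+4)\|u\|_\infty\|u\|\le3L^2\|u\|_\infty\|u\| .$$

By (9), after $k$ passes
$$3L^2\|u\|_\infty\le2^{-2^k},\qquad\|u\|_*\le4L\,2^{-2^k}\sqrt{D^*}.$$
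At the end $2^{-2^k}\le\varepsilon/(4L)$, so (1) gives $D(\theta)-D^*\le\|u\|_*^2\le\varepsilon^2D^*$.

Finally, in the original coordinates $\log\theta=A_B^{-\mathrm T}\log(p_B/\Phi_B)$, so $\theta$ is obtained by powers and roots. The entries of $A_B^{-1}$ are at most $\kappa$ in absolute value. Hence $\|\log(\theta/\theta^*)\|_\infty\le N\kappa\|u\|_\infty\le\varepsilon/2$. ∎

### Proof of Theorem 2

Since $\log\kappa\le n\log n$, the first claim follows from Propositions 3–5. Step 2 of Algorithm 1 needs only readings of each $p_c$ relative to a maximum, so all comparisons are coarse tests.

For a matrix pattern, change the sign of the rows belonging to $h$. Then $A$ is a reduced incidence matrix of a directed graph, and freezing an entry contracts an arc. Bases are spanning forests, so a tableau costs $O(nN)$ operations. We replace the three optimizations in Proposition 3 as follows.

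- Step 1 asks for a cycle of maximum mean weight. It is found exactly in $O(nN)$ steps (Karp, 1978).
- Step 2 is an uncapacitated minimum-cost flow problem. After one Bellman–Ford computation, it is solved exactly by $O(n\log n)$ shortest-path computations with non-negative lengths (Orlin, 1993).
- Step 3 is an entropy-regularized flow problem with polynomially bounded demands and costs. Chen et al. (2022, Section 10) solve such a problem on $N$ arcs to any inverse-polynomial additive error in $N^{1+o(1)}$ time with high probability. Smaller graphs are padded with dummy arcs. By (6) and (7), this accuracy suffices.

The first two methods add, subtract and compare costs, and divide them by integers at most $n$. Our costs are logarithms, so these operations become products, quotients, comparisons and roots. A round thus takes $O(nN\log^2n)$ operations, and there are at most $n$ rounds. Each pass of step 4 of Algorithm 1 solves one Laplacian system in $O(n^3)$ operations. ∎

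### Proof of Theorem 1

After padding, the deterministic algorithm makes exactly $T=\mathrm{poly}(N,n)$ coarse tests. They all precede step 4, so they do not depend on $\varepsilon$. The algorithm is correct for all valid answers.

*One copy.* Divide $[1,2]$ into $4T$ closed intervals of equal length. A *seed* $\sigma$ assigns one of them, $J_t$, to each test $t$. If $r_t$ is the tested number, define
$$\beta_t=\min\{1,\max\{0,\,4T(r_t-\min J_t)\}\},\qquad\lambda_\sigma=\prod_t\operatorname{dist}(r_t,J_t).$$
The value $\beta_t=0$ is a valid answer "$r_t\le2$", and $\beta_t=1$ is a valid answer "$r_t\ge1$".

Unroll the algorithm into a formula. Boolean gates become $1-\beta$ and $\beta\beta'$. A choice between registers becomes $\beta x+(1-\beta)x'$, and an operation that is not selected receives the operand $1$. A root whose index is computed at run time becomes a real power. For matrix patterns, the only such index is the cycle length in Step 1 of Proposition 3. There we instead compute the roots of all indices up to $I+J$ and select one. Each pass of step 4 is unrolled separately, so the size is $\mathrm{poly}(N,n)\log\log(1/\varepsilon)$.

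The formula must also be defined when some $\beta_t$ is fractional. Let $\tau$ be the sum of $\beta_t(1-\beta_t)$ over the tests made so far. Replace $1/x$ by $x/(x^2+\tau)$. Replace each radicand, each base of a real power, and each output $x$ by $|x|+\tau$, except inside the subformulas for absolute values and maxima, which are always defined.

While $\tau=0$, the formula follows a valid run. Once $\tau>0$, all operations are defined and the outputs are positive. In particular, the output $\theta^\sigma$ satisfies (2) whenever $\lambda_\sigma>0$.

*Choice of seeds.* Fix an admissible input and choose $\sigma$ uniformly at random. Given the earlier intervals, $r_t\in J_t$ has probability at most $2/(4T)$. Hence $\lambda_\sigma>0$ with probability at least $1/2$.

Now fix a seed and a string of answers that occurs in some valid run. This fixes all discrete data of the run. The condition that an input produces this run with $\lambda_\sigma>0$ is an existential formula over the reals, with one variable for each intermediate result. It has polynomially many variables and constraints, of degree $2^{\mathrm{poly}(N,n)}$.

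We use two bounds from Basu et al. (2006). Consider $s$ polynomials of degree at most $e\ge2$ in $m$ variables. Eliminating one block of quantifiers gives polynomials whose number and degree are at most $(se)^{\mathrm{poly}(m)}$. The $s$ polynomials themselves have at most $(se)^{O(m)}$ sign vectors.

There are at most $(8T)^T$ pairs of a seed and a string, and the input has $2N$ coordinates. So the admissible inputs fall into at most $2^M$ classes, with $M=\mathrm{poly}(N,n)$, on each of which the set $\{\sigma:\lambda_\sigma>0\}$ is constant. Draw $2M$ independent seeds. The probability that some class has no seed with $\lambda_\sigma>0$ is at most $2^M2^{-2M}<1$. We fix seeds for which this does not happen.

*Averaging.* The weights $\omega_\sigma=\lambda_\sigma/\sum_{\sigma'}\lambda_{\sigma'}$ are now defined on every admissible input. Both conditions in (2) are convex in $\log\theta$, and all copies use the same $\theta^*$. Hence $\theta=\prod_\sigma(\theta^\sigma)^{\omega_\sigma}$ satisfies (2).

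For matrix patterns we avoid real powers by putting
$$w_i=\sum_\sigma\omega_\sigma w_i^\sigma,\qquad\frac1{h_j}=\sum_\sigma\frac{\omega_\sigma}{h_j^\sigma}.$$
Each of $w_i$, $h_j$ and $w_ih_j$ lies between its smallest and largest value over the copies with $\omega_\sigma>0$. So the first bound in (2) is preserved. By (1), the excess cost is at most the sum of the excess costs of these copies. Running the copies with accuracy $\varepsilon/(2M)$ completes the proof. ∎

### Proof of Corollary 1

Let $\varphi_{kl}$ be the block weights, with $\varphi_{kl}=0$ for missing blocks. Let $W_k$ and $H_l$ be the sums of $w$ and $h$ over a row class and a column class. Let $r_i$ and $c_j$ be the weighted row and column sums of $X$. Then
$$f=\sum_{k,l}\varphi_{kl}W_kH_l-\sum_ir_i\log w_i-\sum_jc_j\log h_j .$$
For fixed $W$ and $H$, this is minimized by $w_i\propto r_i$ and $h_j\propto c_j$ within each class. With this choice, $D$ equals the cost of $(W,H)$ for the matrix of block sums plus a constant. The constant is non-negative by the log-sum inequality. Both bounds in (2) therefore pass from the $s\times t$ problem to the original one. ∎

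### Proof of Theorem 3

The optimum for $C_k$ preserves row and column sums. Hence $p^*_{ii}=X_{ii}+t$ and $p^*_{i,i+1}=X_{i,i+1}-t$ for some $t$. Since it has rank one,
$$\prod_i(X_{ii}+t)=\prod_i(X_{i,i+1}-t).\tag{10}$$

(a) Take the diagonal $(1,3,4,5,9)$ and the other entries $(1,3,26,27,31)$. Then $t$ is a root of
$$Q(t)=\prod_i(t+X_{ii})+\prod_i(t-X_{i,i+1})=2t^5-66t^4+2860t^3+\dots-64746 .$$
Both lists reduce to the quadratic residues modulo $11$, so $Q\equiv(t^5+1)+(t^5-1)=2t^5$. Since $121\nmid64746$, Eisenstein's criterion shows that $Q$ is irreducible.

The values $Q(0),Q(1),Q(4),Q(26)$ alternate in sign. The squares of the roots sum to $33^2-2860<0$, so not all roots are real. Thus exactly three are real, and the Galois group is $S_5$. Hence $p^*_{11}=1+t$ lies in no radical extension of $\mathbb Q$, whereas every computed number lies in one.

(b) After $T$ operations, the computed numbers lie in a field of degree at most $2^T$. Their logarithmic Weil heights are $O(2^T)$, because an operation at most doubles the largest height and adds $\log2$. By (a), $w_1h_1\ne p_{11}^*$. Liouville's inequality states that a nonzero algebraic number of degree $e$ and height $\mathsf h$ has absolute value at least $\exp(-e\,\mathsf h)$. Therefore $|w_1h_1-p_{11}^*|\ge\exp(-O(4^T))$. By (2) the left side is $O(\varepsilon)$, so $T=\Omega(\log\log(1/\varepsilon))$.

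(c) Take $X_{11}=s$, $X_{ii}=1/s$ for $i\ge2$, and $X_{i,i+1}=1$. As $s\to\infty$, equation (10) gives $t\to0$ and $p^*_{22}\sim s^{-1/(k-1)}$.

An algorithm with a bounded number of operations follows a single branch for all large $s$. Its value of $w_2h_2$ is then a Puiseux series in $1/s$, whose exponents have denominators dividing the product of the root indices used. The leading exponent must be $1/(k-1)$. So the prime $k-1$ divides one of these indices. ∎
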